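# PRICING FINITE STEPS: JOINT REMAINDER RANGES AND SHARP STOCHASTIC TRANSFER

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A local model can misrank two updates because their Taylor remainders differ. Under a Lipschitz Hessian, the largest difference between two deterministic remainders was recently shown to be a cubic cone distance $d_3$. That theorem does not determine the worst case when the updates have different costs, when one remainder has been measured, or when the updates are random. We give exact results in all three settings. At every Taylor order, we compute the worst weighted difference for an explicit range of weights that always contains one. For actions of comparable length, we determine the entire joint range of the two remainders, which extends the Bernstein–Szegő inequality from polynomials to Taylor remainders. We then prove a rigidity theorem for the extremal functions under a globally Lipschitz Hessian. For mean actions at an angle strictly between 0° and 60°, it gives the exact stochastic modulus through second order in the noise, uniformly in dimension. The earlier transport bound can overstate this noise term by an unbounded factor.

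## 1 INTRODUCTION

Two preconditioners evaluated at one training state propose two actions, $x$ and $y$. A quadratic model predicts the gain from each, and the realized gains differ from these predictions by Taylor remainders. Both remainders come from the same objective, so they cannot vary independently. Their dependence decides how far the model's comparison can be trusted.

Anonymous (2026, Theorem 1) proves that, under an $L_H$-Lipschitz Hessian, the largest difference between the remainders is exactly $L_Hd_3(x,y)/6$, where

$$d_3(x,y)=\big(a^6+b^6-2a^3b^3\cos\min\{3\theta,\pi\}\big)^{1/2}.$$

Here $a=\|x\|$, $b=\|y\|$, and $\theta$ is the angle between the actions. This controls the pair of remainders in one direction only. A break-even comparison at cost ratio $q$ needs a weighted difference. Correcting one prediction from the other action's residual needs the joint range. For random actions, that work gives a Wasserstein upper bound and does not determine the exact worst case.

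The earlier proof integrates a gradient bound along a shortest path. Our argument uses a monotonicity property instead. On a planar sector, subtract a normalized remainder from $\operatorname{Re}z^n$ and divide by $\operatorname{Im}z^n$. The quotient is monotone parallel to each edge of the sector. This gives the sharp inequalities, and its equality case controls the effect of noise.

There are four main results:

- **Priced transfer at every order.** We compute the weighted endpoint modulus for every pair of actions, up to an explicit threshold $q^\star>1$ that is infinite for comparable lengths. The earlier theorem is the case $n=3$, $q=1$. Beyond the threshold we determine the Lipschitz-Hessian modulus within a factor of two.
- **The joint range.** For comparable lengths, including all equal-norm pairs, we describe every attainable pair of remainders.
- **Exact planar laws.** For planar action laws concentrated near two actions at a sufficiently acute, nonzero angle, the modulus is the distance between two complex moments.
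- **The exact noise term in any dimension.** We classify the Hessians of extremal functions along the action plane and obtain the second-order stochastic correction as a semidefinite program in the action covariances.

The results are theoretical, and complete proofs are included.

## 2 PRICED COMPARISON OF TWO ACTIONS

Fix an integer $n\ge2$. Let $D$ be a closed ball centered at the origin of $\mathbb R^d$, or all of $\mathbb R^d$. Let $\mathcal F_n$ consist of the $C^{n-1}$ functions on $D$ whose derivatives of orders $0,\dots,n-1$ vanish at the origin and which satisfy

$$\|\nabla^{n-1}\rho(s)-\nabla^{n-1}\rho(s')\|_{\rm op}\le n!\,\|s-s'\|. \tag{1}$$

If $\nabla^{n-1}F$ is $L$-Lipschitz on $w+D$, the remainder of its degree-$(n-1)$ Taylor model at $w$ is $\ell\rho$, with $\ell=L/n!$ and $\rho\in\mathcal F_n$. Every $\rho\in\mathcal F_n$ occurs, whatever the prescribed jet. The Lipschitz-Hessian case is $n=3$.

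Let $S_0,S_1$ be random actions in $D$ with finite $n$th moments. Their expected model gains $Q_j$ and expected realized gains $R_j$ satisfy $R_j=Q_j-\ell\,\mathbb E\rho(S_j)$. At cost ratio $q>0$, action 1 is preferable when $R_1>qR_0$. The worst model error in this comparison is $\ell M_q$, where

$$M_q(S_0,S_1)=\sup_{\rho\in\mathcal F_n}\{\mathbb E\rho(S_1)-q\,\mathbb E\rho(S_0)\}. \tag{2}$$

We use four standard facts.

- **(F1)** The class $\mathcal F_n$ is convex and symmetric, and is compact in $C^{n-1}_{\rm loc}$ by Arzelà–Ascoli. Membership is preserved by orthogonal maps, restriction to subspaces, and composition with orthogonal projections. We may therefore add unused coordinates.
- **(F2)** Each $\rho\in\mathcal F_n$ satisfies $|\rho(s)|\le\|s\|^n$. Along a unit-speed segment, its divided differences of order $n$ lie in $[-1,1]$.
- **(F3)** A symmetric multilinear form on Euclidean space attains its norm on the diagonal (Banach, 1938). Hence every homogeneous polynomial of degree $n$ bounded in absolute value by $\|s\|^n$ belongs to $\mathcal F_n$.
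- **(F4)** The function $\|s\|^n$ satisfies (1), so it belongs to $\mathcal F_n$ (Rodomanov & Nesterov, 2020, Section 7).

## 3 EXACT GEOMETRY OF A PAIR OF REMAINDERS

### 3.1 A MONOTONE QUOTIENT

Identify a plane through the origin isometrically with $\mathbb C$. Put

$$U(z)=\operatorname{Re}z^n,\qquad V(z)=\operatorname{Im}z^n,\qquad \mathcal S=\{u+ve^{i\pi/n}:u,v>0\}.$$

Then $V>0$ on $\mathcal S$, and $U$, extended by projection, belongs to $\mathcal F_n$. For $z,z'\in\mathcal S$, say that $z$ *precedes* $z'$ if $u(z)\le u(z')$ and $v(z)\ge v(z')$.

**Lemma 1 (Sector monotonicity).** *For $\rho\in\mathcal F_n$, let $\psi=(U-\rho)/V$. If $z,z'\in\mathcal S\cap D$ and $z$ precedes $z'$, then $\psi(z)\le\psi(z')$.*

The proof, in Supplement A, takes one divided difference through the points where $U$ alternately equals $\pm|z|^n$.

**Lemma 2 (Extremality certificate).** *Let $Z_0,Z_1$ be bounded random points of $\mathcal S\cap D$ such that every value of $Z_0$ precedes every value of $Z_1$. If $\zeta=\mathbb EZ_1^n-q\,\mathbb EZ_0^n$ is real, then $M_q(Z_0,Z_1)=\zeta\ge0$, and $U$ attains it.*

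*Proof.* Given $\rho$, Lemma 1 provides a constant $c$ with $\psi(Z_0)\le c\le\psi(Z_1)$. Therefore

$$\mathbb E(U-\rho)(Z_1)-q\,\mathbb E(U-\rho)(Z_0)\ge c\operatorname{Im}\zeta=0.$$

So $U$ is optimal, with value $\zeta$. Taking $\rho=0$ shows that $\zeta\ge0$. ∎

### 3.2 THE PRICED ENDPOINT MODULUS

Let $x,y\in D$ have norms $a,b$ and angle $\theta$. A zero action is handled by (F2) and (F4). Since $M_q(x,y)=qM_{1/q}(y,x)$, we assume $0<a\le b$ from now on. Call the pair *balanced* if $\theta\ge\pi/n$ or

$$b\sin(\pi/n-\theta)\le a\sin(\pi/n). \tag{3}$$

Every equal-norm pair is balanced. For a balanced pair, set $q^\star=\infty$. For an unbalanced pair with $\theta=0$, set $q^\star=(b/a)^{n-1}$. In the remaining case, set

$$\phi_\star=\arctan\frac{a\sin\theta}{b-a\cos\theta},\qquad q^\star=\frac{b^n\sin n\phi_\star}{a^n\sin n(\phi_\star+\theta)}. \tag{4}$$

**Theorem 1 (Exact priced endpoint modulus).** *For every $n\ge2$ and every such pair, $q^\star\ge(b/a)^{n-1}$ and $q^\star>1$. For every real $q$ with $0<q\le q^\star$,*

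$$M_q(x,y)=N_q:=\big(b^{2n}+q^2a^{2n}-2qa^nb^n\cos\min\{n\theta,\pi\}\big)^{1/2}, \tag{5}$$

*and the supremum is attained.*

For $0<\theta<\pi/n$, the proof in Supplement A identifies $\operatorname{span}(x,y)$ with $\mathbb C$ so that

$$x,y\in\mathcal S,\qquad x\text{ precedes }y,\qquad y^n-qx^n=N_q>0. \tag{6}$$

We call these *adapted coordinates*. When $q<q^\star$, both inequalities in the definition of precedence are strict.

### 3.3 THE JOINT RANGE

**Theorem 2 (Exact joint range).** *For a balanced pair,*

$$\{(\rho(x),\rho(y)):\rho\in\mathcal F_n\}=\{(a^n\cos\alpha,\ b^n\cos\beta):\alpha,\beta\in[0,\pi],\ |\alpha-\beta|\le n\theta\}. \tag{7}$$

The proof is in Supplement A. In particular, $\arccos(\rho(s)/\|s\|^n)$ is $n$-Lipschitz in angle on each centered sphere. Differentiating along great circles gives

$$\rho(s)^2+\frac{\|s\|^2}{n^2}\|\nabla_{\rm tan}\rho(s)\|^2\le\|s\|^{2n}, \tag{8}$$

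where $\nabla_{\rm tan}$ is the gradient component orthogonal to $s\ne0$. For homogeneous polynomials, (8) is the classical Bernstein–Szegő inequality. Here $\rho$ need be neither polynomial nor homogeneous.

### 3.4 BEYOND THE THRESHOLD

**Proposition 1 (All remaining prices, within a factor of two).** *Let $n=3$, $a<b$, $\theta<\pi/3$ and $q>(b/a)^2$. Define*

$$K_q=qa^3-b^3+\frac{2q(b-a)^3}{(\sqrt q-1)^2}.$$

*Then $K_q>|b^3-qa^3|$ and*

$$\max\{N_q,K_q\}\le M_q(x,y)\le N_q+K_q. \tag{9}$$

*If $\theta=0$, then $M_q(x,y)=K_q$.*

The proof is in Supplement B. For $n=3$, these hypotheses cover every case omitted by Theorem 1. They also show that some restriction there is necessary. As $\theta\to0$, $N_q\to|b^3-qa^3|<K_q$. Thus, for $a<b$, the interval $0<q\le(b/a)^2$ is exactly the set of prices for which (5) holds at every angle.

## 4 SHARP TRANSFER FOR ACTION LAWS

Throughout this section, $0<\theta<\pi/n$ and $0<q<q^\star$, so $q=1$ is allowed. We use adapted coordinates on $\Pi=\operatorname{span}(x,y)$. For $n=3$, these are precisely the noncollinear pairs for which $d_3$ improves on separate remainder bounds.

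### 4.1 PLANAR LAWS

**Theorem 3 (Exact planar modulus).** *There is $\varepsilon>0$ such that all random $Z_0,Z_1\in\Pi\cap D$ with $|Z_0-x|\le\varepsilon$ and $|Z_1-y|\le\varepsilon$ satisfy*

$$M_q(Z_0,Z_1)=|\mathbb EZ_1^n-q\,\mathbb EZ_0^n|. \tag{10}$$

*Proof.* The number $\zeta=\mathbb EZ_1^n-q\,\mathbb EZ_0^n$ is within $O(\varepsilon)$ of $N_q>0$. A rotation of coordinates through $O(\varepsilon)$ therefore makes it real. Membership in $\mathcal S$ and strict precedence are open conditions, so Lemma 2 applies for small $\varepsilon$. ∎

For $n=3$ and $q=1$, the transport bound of Anonymous (2026, Eq. 14) is $M_1\le W_{1,d_3}$. On $\mathcal S$ we have $d_3(z,z')=|z^3-z'^3|$. That bound is thus the Euclidean Wasserstein distance between the laws of $Z_0^3$ and $Z_1^3$, whereas the exact value is the distance between their means.

### 4.2 NOISE IN ARBITRARY DIMENSION

Now let $n=3$ and $D=\mathbb R^d$. Write $s=(z,\xi)\in\Pi\oplus\Pi^\perp$, and put $e_k=e^{2\pi ik/3}$ for $k=0,1,2$. Let $\mathcal E$ be the set of triples $E=(E_0,E_1,E_2)$ of positive semidefinite matrices on $\Pi^\perp$ with $\sum_kE_k=I$. Define the cubics

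$$C_E(z,\xi)=\operatorname{Re}z^3-3\sum_k\langle e_k,z\rangle\,\xi^\top E_k\xi. \tag{11}$$

**Theorem 4 (Rigidity of extremal remainders).** *Each $C_E$ belongs to $\mathcal F_3$ and attains $M_q(x,y)$. Conversely, if $\rho\in\mathcal F_3$ attains $M_q(x,y)$, there is $E\in\mathcal E$ such that $\rho=C_E$ and $\nabla^2\rho=\nabla^2C_E$ at every point of $\Pi$.*

Equality in a single two-point inequality thus determines the remainder on an entire plane. The proof, in Supplement C, combines Lemma 1 with a unique continuation argument.

Let $S_0=x+X_0$ and $S_1=y+X_1$, where the $X_j$ are centered and have finite third moments. Write $\zeta_j\in\mathbb C$ for the component of $X_j$ in $\Pi$, and $\Sigma_j^\perp$ for the covariance of its component in $\Pi^\perp$. Set

$$\sigma^2=\mathbb E\|X_1\|^2+q\,\mathbb E\|X_0\|^2,\qquad m_3=\mathbb E\|X_1\|^3+q\,\mathbb E\|X_0\|^3,$$

$$\Gamma=3\operatorname{Re}\mathbb E[y\zeta_1^2-qx\zeta_0^2]+3\max_{E\in\mathcal E}\sum_k\operatorname{tr}\!\Big[E_k\big(q\langle e_k,x\rangle\Sigma_0^\perp-\langle e_k,y\rangle\Sigma_1^\perp\big)\Big]. \tag{12}$$

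**Theorem 5 (Exact second-order stochastic modulus).** *For every $\varepsilon>0$ there is $\sigma_0>0$, depending only on $\varepsilon,a,b,\theta,q$, such that in every dimension and for all such laws with $\sigma\le\sigma_0$,*

$$-m_3\le M_q(S_0,S_1)-N_q-\Gamma\le\varepsilon\sigma^2+m_3. \tag{13}$$

The proof is in Supplement D. To apply the theorem, let $S_j=-\eta_jP_jg$, where the preconditioners $P_j$ are frozen and $g$ averages $B$ i.i.d. gradients with finite third moment. The covariances scale as $1/B$, and $m_3=O(B^{-3/2})$ by the Marcinkiewicz–Zygmund inequality. If the mean actions satisfy this section's hypotheses, then

$$M_q=N_q+\Gamma_1/B+o(1/B),$$

where $\Gamma_1$ is (12) at batch size one.

The transport bound can miss this coefficient by any factor. Take $a=b=q=1$. Let $X_j=\pm\nu\xi_j$ with equal probabilities, where $\xi_0,\xi_1\in\Pi^\perp$ are orthonormal. In adapted coordinates, $x$ and $y$ have arguments $\pi/6+\theta/2$ and $\pi/6-\theta/2$. Maximizing (12) separately along $\xi_0$ and $\xi_1$ gives

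$$M_1=d_3(x,y)+6\cos(\pi/6+\theta/2)\,\nu^2+o(\nu^2).$$

Every pair of values of $S_0,S_1$ has squared radius $r^2=1+\nu^2$ and squared chord $c^2=4\sin^2(\theta/2)+2\nu^2$. For small $\nu$, its $d_3$ distance is $3r^2c-c^3$. All couplings therefore have the same cost, and

$$W_{1,d_3}=d_3(x,y)+\frac{3\nu^2}{2\sin(\theta/2)}+O(\nu^4).$$

The ratio of the two noise coefficients diverges as $\theta\to0$.

## 5 FROM JOINT RANGES TO DECISIONS

Whenever Theorem 1 applies, convexity shows that $R_1-qR_0$ ranges over exactly

$$[\,Q_1-qQ_0-\ell N_q,\ \ Q_1-qQ_0+\ell N_q\,].$$

Action 1 is therefore guaranteed to repay its price if and only if $Q_1-qQ_0>\ell N_q$.

For a comparison with the earlier bounds, take $n=3$, $a=b=\ell=1$ and $0<\theta<\pi/3$. The constraints $|\rho(x)|,|\rho(y)|\le1$ and $|\rho(y)-\rho(x)|\le d_3$ give the radius $(q-1)+d_3$ for $q\ge1$. The exact radius is $\sqrt{(q-1)^2+qd_3^2}$.

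The improvement is larger once one residual has been observed. If the residual at $x$ is $\mu=\cos\alpha$, Theorem 2 shows that the residual at $y$ ranges over exactly

$$[\,\cos\min\{\alpha+3\theta,\pi\},\ \cos\max\{\alpha-3\theta,0\}\,]. \tag{14}$$

At $|\mu|=1$, this interval has length $d_3^2/2$. The earlier interval has length $d_3$, even after clipping to $[-1,1]$.

Anonymous (2026, Proposition 3) shows that the correction minimizing worst-case excess squared loss is the projection of zero onto the residual interval. Applied to (14), that rule gives

$$c^\star=\operatorname{sign}(\mu)\Big(|\mu|\cos3\theta-\sqrt{1-\mu^2}\,\sin3\theta\Big)_+.$$

It is nonzero exactly when $\theta<30^\circ$ and $|\mu|>\sin3\theta$. With the $d_3$ interval, the same rule abstains for every $\theta\ge20^\circ$.

## 6 RELATED WORK AND LIMITATIONS

The closest work is Anonymous (2026). The comparative transfer problem, the cone formula at $n=3$ and $q=1$, its attainment by cubics, the transport bound, and the projection rule all come from there.

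The polynomial case of (8) is due to Szegő (1928) and van der Corput & Schaake (1935). Comparison with a cosine at its alternation points is a classical idea in that theory. Lemma 1 applies it along straight lines, where a derivative bound replaces the degree bound. Carando & Rodríguez (2018) prove that a norm-one symmetric multilinear form equal to one at unit vectors spanning a plane is determined on that plane. This is a polynomial counterpart of the planar part of Theorem 4. They also obtain dimension-free stability by restricting to small subspaces, as we do. Our proofs further use the Busemann-function argument familiar from Cheeger & Gromoll (1971) and the perturbation principle of Danskin (1966).

Exact interpolation conditions are known for Lipschitz gradients (Le Gruyer, 2009), and they determine the deterministic problem at $n=2$ implicitly. Rubbens et al. (2025) treat second-order classes in one variable. Our deterministic contribution concerns $n\ge3$ and noncollinear actions. The quantity $M_1$ is an anchored version of the ideal metric of Zolotarev (1976). Bołbotowski & Bouchitté (2024) give an exact transport formulation at order two for laws with a common mean, which does not cover the Lipschitz-Hessian class.

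Two gaps remain. For noncollinear unbalanced pairs with $q>q^\star$, we have only Proposition 1, at $n=3$, and we do not claim that $q^\star$ is the largest valid threshold at a fixed angle. For general nonplanar laws, Theorem 5 is a small-noise expansion. It requires a global Lipschitz bound and $0<\theta<\pi/3$, and its proof gives no explicit $\sigma_0$.

## 7 DISCUSSION AND CONCLUSION

The distance $d_3$ is one support value of the convex set of attainable remainder pairs. For balanced actions that whole set is now explicit at every Taylor order, so break-even tests and residual corrections can use all the information in the smoothness assumption. Rigidity of the extremal functions also determines the leading effect of gradient noise. Applying these results to a neural network would still require a valid smoothness constant, which this paper does not supply.

## SUPPLEMENT

### A MONOTONICITY AND ENDPOINT RESULTS

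**Proof of Lemma 1.** Fix a height $\lambda>0$. For $k=1,\dots,n-1$, put $t_k=\lambda\cot(k\pi/n)$, so that $t_1>\dots>t_{n-1}$. Comparing roots and leading coefficients gives

$$V(t+i\lambda)=n\lambda\,p(t),\qquad p(t)=\prod_{k=1}^{n-1}(t-t_k).$$

Take $t_1<t<t'$ with $t'+i\lambda\in D$. All the points $t_k+i\lambda$ lie in $D$, because $|t_k|\le t_1$.

Let $f(r)=(U-\rho)(r+i\lambda)$. Since $U(t_k+i\lambda)=(-1)^k|t_k+i\lambda|^n$, (F2) gives $(-1)^kf(t_k)\ge0$. The polynomial $r\mapsto U(r+i\lambda)$ is monic of degree $n$, so (F2) also shows that the order-$n$ divided differences of $f$ are nonnegative. At the nodes $t_{n-1},\dots,t_1,t,t'$, this reads

$$0\le\frac1{t'-t}\left(\frac{f(t')}{p(t')}-\frac{f(t)}{p(t)}\right)+\sum_{k=1}^{n-1}\frac{f(t_k)}{p'(t_k)(t-t_k)(t'-t_k)}.$$

The sign of $p'(t_k)$ is $(-1)^{k-1}$, so every term in the sum is nonpositive. Hence $f(t')/p(t')\ge f(t)/p(t)$. Thus $\psi$ is nondecreasing in $u$ at fixed $v$.

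The reflection $Jz=e^{i\pi/n}\bar z$ exchanges $u$ and $v$, and satisfies $U\circ J=-U$ and $V\circ J=V$. The quotient associated with $-\rho\circ J$ is therefore $-\psi\circ J$. Applying the first part to it shows that $\psi$ is nonincreasing in $v$ at fixed $u$.

If $z$ precedes $z'$, the point $z''=u(z)+v(z')e^{i\pi/n}$ has $|z''|\le|z|$, so it lies in $\mathcal S\cap D$. Then $\psi(z)\le\psi(z'')\le\psi(z')$. ∎

**Proof of Theorem 1.** An unbalanced pair has $b>a$, so $q^\star>1$ will follow from $q^\star\ge(b/a)^{n-1}$.

*Case $0<\theta<\pi/n$.* For $\phi\in(0,\pi/n-\theta)$, choose coordinates with

$$y=be^{i\phi},\qquad x=ae^{i(\phi+\theta)}. \tag{15}$$

The sector coordinates of $re^{i\varphi}$ are

$$u=\frac{r\sin(\pi/n-\varphi)}{\sin(\pi/n)},\qquad v=\frac{r\sin\varphi}{\sin(\pi/n)}.$$

Since $a\le b$, we always have $u(x)<u(y)$. The inequality $v(x)\ge v(y)$ means $a\sin(\phi+\theta)\ge b\sin\phi$. This is equivalent to $\phi\le\phi_\star$, and is strict when $\phi<\phi_\star$. Substituting $\phi=\pi/n-\theta$ shows that the pair is balanced exactly when $\phi_\star\ge\pi/n-\theta$.

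The ratio

$$\frac{V(y)}{V(x)}=\frac{b^n}{a^n(\cos n\theta+\sin n\theta\cot n\phi)}$$

increases strictly from $0$ to $\infty$ on the interval of $\phi$. Choose $\phi$ so that it equals $q$. If $q\le q^\star$, then $\phi\le\phi_\star$, with strict inequality if $q<q^\star$. Hence $x$ precedes $y$, and $y^n-qx^n$ is real. Lemma 2 gives (5) and (6).

For an unbalanced pair, the identity $b\sin\phi_\star=a\sin(\phi_\star+\theta)$ gives

$$q^\star=\left(\frac ba\right)^{n-1}\frac{W(\phi_\star)}{W(\phi_\star+\theta)},\qquad W(\varphi)=\frac{\sin n\varphi}{\sin\varphi}=2^{n-1}\prod_{k=1}^{n-1}\Big(\cos\varphi-\cos\frac{k\pi}n\Big).$$

The function $W$ is positive and decreasing on $(0,\pi/n)$, so $q^\star\ge(b/a)^{n-1}$.

*Case $\theta=0$.* Let $\chi$ be the restriction of $\rho$ to the common ray. Taylor's formula gives

$$\rho(y)-q\rho(x)=\frac1{(n-1)!}\int_0^b\big[(b-t)^{n-1}-q(a-t)_+^{n-1}\big]\chi^{(n)}(t)\,dt, \tag{16}$$

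with $|\chi^{(n)}|\le n!$ almost everywhere. The kernel has constant sign if $a=b$ or $q\le(b/a)^{n-1}$. The supremum is then $|b^n-qa^n|=N_q$, attained by one of $\pm\|s\|^n$.

*Case $\theta\ge\pi/n$.* By (F2), $M_q\le b^n+qa^n=N_q$. It suffices to find $\rho\in\mathcal F_n$ with $\rho(y)=b^n$ and $\rho(x)=-a^n$.

For odd $n$, place $y$ and $x$ at arguments $\theta/2$ and $-\theta/2$, and take

$$\rho(re^{i\varphi})=r^n\sin\big(n\arcsin(\kappa\sin\varphi)\big),\qquad\kappa=\frac{\sin(\pi/2n)}{\sin(\theta/2)}\le1.$$

For even $n$ and $\theta\le\pi/2$, place them at arguments $0$ and $\theta$, and take

$$\rho(re^{i\varphi})=r^n\cos\big(n\arcsin(\kappa\sin\varphi)\big),\qquad\kappa=\frac{\sin(\pi/n)}{\sin\theta}\le1.$$

In both cases $\rho=\pm r^nT_n(\kappa\sin\varphi)$, where the Chebyshev polynomial $T_n$ has the parity of $n$. So $\rho$ is a homogeneous polynomial bounded by $r^n$, and (F3) applies.

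For even $n$ and $\theta>\pi/2$, take $\rho(s)=\langle y/b,s\rangle_+^n-\langle x/a,s\rangle_+^n$. Its $(n-1)$st derivative is continuous and piecewise linear. On each piece, every $n$th derivative along a unit direction is a difference of two numbers in $[0,n!]$. Banach's theorem then gives (1). All three constructions take the required values. ∎

**Proof of Theorem 2.** Let $\mathcal A$ be the set of attainable pairs $(\rho(x)/a^n,\rho(y)/b^n)$. It is a convex symmetric subset of $[-1,1]^2$, and contains $(1,1)$ by (F4). If $\theta\ge\pi/n$, it also contains $(-1,1)$ by the preceding proof, so it is the whole square. If $\theta=0$, balance forces $x=y$, and $\mathcal A$ is the diagonal.

Let $0<\theta<\pi/n$, and let $\rho$ realize $(\cos\alpha,\cos\beta)$. Suppose that $\alpha-\beta>n\theta$. Choose $\phi$ with $\beta<n\phi<\alpha-n\theta$ and use the coordinates (15). Balance implies that $x$ precedes $y$. However, $(U-\rho)(x)>0>(U-\rho)(y)$, contradicting Lemma 1. Replacing $\rho$ by $-\rho$ excludes $\beta-\alpha>n\theta$.

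Conversely, fix $\alpha$. If $\alpha\ge n\theta$, a rotation of $U$ realizes $(\cos\alpha,\cos(\alpha-n\theta))$. If $\alpha<n\theta$, the point $(\cos\alpha,1)$ lies between $(\cos n\theta,1)$ and $(1,1)$, both of which are in $\mathcal A$. So the upper endpoint of every vertical section in (7) is attained. Symmetry gives the lower endpoints, and convexity gives the rest. ∎

### B PRICES BEYOND THE THRESHOLD

**Proof of Proposition 1.** Put $\tau=a-(b-a)/(\sqrt q-1)$, which lies in $(0,a)$. For $n=3$, the kernel in (16) is negative on $(0,\tau)$ and positive on $(\tau,b)$. The collinear maximum is therefore attained by

$$\chi_q(t)=2(t-\tau)_+^3-t^3.$$

Using $b-\tau=\sqrt q\,(a-\tau)$, its value is $\chi_q(b)-q\chi_q(a)=K_q$. Because the kernel changes sign, $K_q>|b^3-qa^3|$.

*Lower bound.* A rotation of $U$ gives $M_q\ge N_q$. To obtain $M_q\ge K_q$, we show that $\chi_q(\|s\|)\in\mathcal F_3$. This function has zero second-order jet and a locally Lipschitz Hessian. Let $r=\|s\|\notin\{0,\tau\}$, let $e$ be a unit vector, and put $c=\langle e,s\rangle/r$. The third derivative along $e$ is

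$$\chi_q'''(r)c^3+3c(1-c^2)\frac{r\chi_q''(r)-\chi_q'(r)}{r^2}.$$

The last numerator equals $\int_0^rt\chi_q'''(t)\,dt$, which is at most $3r^2$ in absolute value. The whole expression is thus bounded by $9|c|-3|c|^3\le6$. Banach's theorem gives (1).

*Upper bound.* Let $x'=ay/b$ and $q'=\min\{q,(b/a)^3\}$, so $q'>(b/a)^2$. Apply the collinear result to $(x',y)$ and Theorem 1 to the equal-norm pair $(x,x')$:

$$\rho(y)-q\rho(x)=[\rho(y)-q'\rho(x')]+[q'\rho(x')-q\rho(x)]\le K_{q'}+a^3|q'e^{3i\theta}-q|.$$

If $q'=q$, then $qa^3\le b^3$. The last term is $2qa^3\sin(3\theta/2)$, which is at most $N_q$ because $N_q^2\ge4qa^3b^3\sin^2(3\theta/2)$.

If $q'=(b/a)^3<q$, the last term equals $N_q$, and it remains to check that $K_{q'}\le K_q$. Bernoulli's inequality gives $(b-a)/(\sqrt{q'}-1)\le2a/3$. Hence $\chi_{q'}(a)\le(16/27-1)a^3<0$, and

$$K_{q'}\le\chi_{q'}(b)-q\chi_{q'}(a)\le K_q.\qquad∎$$

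### C RIGIDITY

**Proof of Theorem 4.** We use the identities

$$\sum_ke_k=0,\qquad z=\frac23\sum_k\langle e_k,z\rangle e_k,\qquad U(z)=4\langle e_k,z\rangle^3-3\langle e_k,z\rangle|z|^2.$$

At each nonzero $s=(z,\xi)$, the value $C_E(s)$ is a convex combination of the three numbers

$$U(z)-3\langle e_k,z\rangle\|\xi\|^2=\|s\|^3\,T_3\big(\langle e_k,s\rangle/\|s\|\big).$$

Hence $|C_E(s)|\le\|s\|^3$, and $C_E\in\mathcal F_3$ by (F3). It agrees with $U$ on $\Pi$, so it is extremal.

For the converse, let $\rho$ be extremal.

*Step 1: equality on an open set.* Extremality gives $(U-\rho)(y)=q(U-\rho)(x)$. Since $V(y)=qV(x)$, we have $\psi(x)=\psi(y)=:c$. By Lemma 1, $\psi=c$ on the nonempty open parallelogram

$$u(x)<u<u(y),\qquad v(y)<v<v(x).$$

So the function $f=U-cV-\rho$ on $\Pi$ vanishes on an open disc, say with center $z_0$ and radius $r$.

*Step 2: continuation to the plane.* We have $\partial_{e_k}^3U=6$ and $\partial_{e_k}^3V=0$. By (1), $\partial_{e_k}^2f$ is nondecreasing along every line in direction $e_k$. Integrating twice shows that $f\ge0$ on every ray from a point of the disc in direction $e_k$. Likewise, $f\le0$ on every such ray in direction $-e_k$.

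Suppose that $|z-z_0|<2r/\sqrt3$. The vector $z-z_0$ is within $60^\circ$ of some $e_k$ and of some $-e_l$. Thus $z$ is at distance less than $r$ from both $z_0+\mathbb R_+e_k$ and $z_0-\mathbb R_+e_l$. It lies on a ray of each kind, so $f(z)=0$. Repeating this enlargement gives $f=0$ on $\Pi$.

The maximum of $U-cV$ on the unit circle is $\sqrt{1+c^2}$, so (F2) forces $c=0$. Hence $\rho=U$ on $\Pi$.

*Step 3: extension off the plane.* The function $H_k(s)=e_k^\top\nabla^2\rho(s)e_k$ is 6-Lipschitz on $\mathbb R^d$, and $H_k(te_k)=6t$ for all real $t$. Therefore

$$6t-6\|s-te_k\|\le H_k(s)\le-6t+6\|s+te_k\|.$$

Letting $t\to\infty$ gives $H_k(s)=6\langle e_k,s\rangle=\partial_{e_k}^2U(z)$. A quadratic form on a plane is determined by its values at $e_0,e_1,e_2$. So $\rho(z,\xi)-U(z)$ is affine in $z$:

$$\rho(z,\xi)=U(z)+\langle z,G(\xi)\rangle+G_0(\xi),$$

with $G$ and $G_0$ of class $C^2$. From $\nabla^2\rho(0)=0$ we get $\nabla G(0)=0$ and $\nabla^2G_0(0)=0$. Consequently

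$$\nabla^2\rho(z,0)=\nabla^2U(z)\oplus A(z),$$

where $A(z)$ is linear in $z$.

*Step 4: the transverse block.* The nonnegative function $\|s\|^3-\rho(s)$ vanishes at $e_k$, so its Hessian there is positive semidefinite. This gives $A(e_k)\preceq3I$. Put $E_k=(3I-A(e_k))/9$. Then $E_k\succeq0$, and linearity of $A$ gives

$$\sum_kE_k=I,\qquad A(z)=-6\sum_k\langle e_k,z\rangle E_k.$$

This is the transverse block of $\nabla^2C_E(z,0)$, and the other blocks also agree. ∎

### D THE STOCHASTIC EXPANSION

**Lemma 3 (Dimension-free stability).** *In the setting of Section 4.2, for every $\varepsilon>0$ there is $\delta>0$, depending only on $\varepsilon,a,b,\theta,q$, with the following property. If $\rho\in\mathcal F_3$ and $\rho(y)-q\rho(x)\ge N_q-\delta$, then some $E\in\mathcal E$ satisfies*

$$\|\nabla^2\rho(s)-\nabla^2C_E(s)\|_{\rm op}\le\varepsilon\qquad\text{for }s\in\{x,y\}.$$

*Proof.* Put $\gamma=\varepsilon/(2+8b)$. First take $d=3$, where the elements of $\mathcal E$ are probability vectors $p$. We claim that for some $\delta>0$, the hypothesis implies

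$$\|\nabla^2\rho(s)-\nabla^2C_p(s)\|_{\rm op}\le\gamma\qquad\text{for all }s\in\{x,y,e_0,e_1,e_2\}$$

for some $p$. Otherwise, by (F1), counterexamples with $\delta\to0$ would have a subsequence converging in $C^2_{\rm loc}$ to an extremal function that contradicts Theorem 4.

Use this $\delta$ in every dimension. By (F1) we may assume $d\ge3$. Apply the claim on $\Pi\oplus\mathbb R\xi$ for each unit vector $\xi\in\Pi^\perp$, obtaining a probability vector $p(\xi)$. At each of the five points, the planar block of $\nabla^2\rho$ is within $\gamma$ of $\nabla^2U$, and the mixed block has norm at most $\gamma$. The transverse block $A(s)$ satisfies

$$\Big|\xi^\top A(s)\xi+6\sum_k\langle e_k,s\rangle p_k(\xi)\Big|\le\gamma. \tag{17}$$

Put $\widetilde E_k=(3I-A(e_k))/9$. Taking $s=e_k$ in (17) gives $|\xi^\top\widetilde E_k\xi-p_k(\xi)|\le\gamma/9$. Since $\xi$ is arbitrary,

$$\widetilde E_k\succeq-\frac\gamma9I,\qquad\sum_k\widetilde E_k\preceq\Big(1+\frac\gamma3\Big)I,$$

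and, for $s\in\{x,y\}$,

$$\Big\|A(s)+6\sum_k\langle e_k,s\rangle\widetilde E_k\Big\|_{\rm op}\le(1+2b)\gamma.$$

Define

$$E_k=\frac1{1+\gamma}\left(\widetilde E_k+\frac13\Big[(1+\gamma)I-\sum_l\widetilde E_l\Big]\right).$$

These matrices are positive semidefinite and sum to $I$. Since $\sum_ke_k=0$,

$$\sum_k\langle e_k,s\rangle\widetilde E_k=(1+\gamma)\sum_k\langle e_k,s\rangle E_k,$$

and the last sum has norm at most $b$. The transverse block of $\nabla^2\rho(s)-\nabla^2C_E(s)$ therefore has norm at most $(1+8b)\gamma$. Including the planar and mixed blocks gives the bound $(2+8b)\gamma=\varepsilon$. ∎

**Proof of Theorem 5.** Let $\Sigma_j$ be the covariance of $X_j$, and put

$$\Lambda(\rho)=\tfrac12\operatorname{tr}[\nabla^2\rho(y)\Sigma_1]-\tfrac q2\operatorname{tr}[\nabla^2\rho(x)\Sigma_0].$$

Taylor expansion at $x$ and $y$, together with (1) and $\mathbb EX_j=0$, gives

$$\big|\mathbb E\rho(S_1)-q\,\mathbb E\rho(S_0)-[\rho(y)-q\rho(x)]-\Lambda(\rho)\big|\le m_3. \tag{18}$$

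Since $\|\nabla^2\rho(s)\|_{\rm op}\le6\|s\|$, we have $|\Lambda(\rho)|\le3b\sigma^2$. Differentiating (11) shows that $\max_{E\in\mathcal E}\Lambda(C_E)=\Gamma$. In particular, $\Gamma\ge-3b\sigma^2$. Applying (18) to a maximizing $C_E$ proves the lower bound in (13).

For the upper bound, take $\delta$ from Lemma 3 and set $\sigma_0^2=\delta/(6b)$. Let $\sigma\le\sigma_0$ and $\rho\in\mathcal F_3$. If $\rho(y)-q\rho(x)<N_q-\delta$, then

$$\rho(y)-q\rho(x)+\Lambda(\rho)\le N_q-\delta+3b\sigma^2\le N_q-3b\sigma^2\le N_q+\Gamma.$$

Otherwise, Lemma 3 gives $\Lambda(\rho)\le\Gamma+\varepsilon\sigma^2/2$, while Theorem 1 gives $\rho(y)-q\rho(x)\le N_q$. In both cases, (18) yields

$$\mathbb E\rho(S_1)-q\,\mathbb E\rho(S_0)\le N_q+\Gamma+\varepsilon\sigma^2+m_3.$$

Taking the supremum over $\rho$ completes the proof. ∎
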